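\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\Radv}{\mathcal{R}_{\rm adv}}
\newcommand{\eps}{\varepsilon}

\title{How Closely Does Distributionally Robust Supervised Learning\\ Fit the Training Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Supervised Learning (DRSL) minimizes the worst-case surrogate risk over an $f$-divergence ball. A theorem of Hu, Niu, Sato and Sugiyama states that its exact solutions predict like the Bayes classifier of the \emph{training} distribution. Learning algorithms, however, return approximate solutions. In this paper, we give the optimal quantitative form of that theorem. For the cross-entropy loss and the Kullback--Leibler (KL) or Pearson divergence, any predictor whose adversarial risk is below $\log 2$ and within $\eps$ of the optimum has excess misclassification rate $O(\eps^{1/4})$, uniformly over distributions and over the number of classes. The exponent $1/4$ cannot be improved, although it is $1/2$ for ordinary risk minimization. This is one case of a bound for general convex losses and divergences, which gives the exact rate for the usual losses and all Cressie--Read divergences of positive order. For the KL divergence and $K$ classes, we further show that distribution-free bounds break down at exactly $K-1$ values of the optimal risk. Finally, we find that the original theorem needs the radius to be below a critical value, which we determine and which does not depend on the loss.
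\end{abstract}

\section{Introduction}
A classifier is often deployed on data that differ from its training data. Distributionally Robust Supervised Learning (DRSL) prepares for this by letting an adversary reweight the training distribution within an $f$-divergence ball \citep{bental,duchi}. The learner minimizes the resulting \emph{adversarial risk}.

\citet{hu} discovered that this changes little in classification. Their Theorem~1 shows that, under the 0-1 loss, the adversarial risk is a monotone function of the ordinary risk. Their Theorem~2 treats the surrogate losses used for training. It states that an exact minimizer over all measurable functions agrees with the Bayes classifier of the training distribution, almost surely under the worst-case distribution.

That theorem says nothing about a predictor that misses the optimum by $\eps>0$. For ordinary risk minimization, such predictors are handled by the excess risk bounds of \citet{zhang} and \citet{bartlett}, which give $O(\sqrt\eps)$ for the logistic loss and $O(\eps)$ for the hinge loss. These bounds are proved one input at a time. In DRSL, all inputs are coupled through the budget of the adversary.

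In this paper, we prove excess risk bounds for DRSL with any number of classes (Theorem~\ref{thm:upper}), together with lower bounds that match them for the usual losses and divergences (Theorem~\ref{thm:lower}). For the Pearson divergence, the two rates above become exactly $\eps^{1/4}$ and $\eps^{1/2}$. These results concern predictors that do better than a tie between two labels. We then determine, for a class of divergences that includes KL, all the risk levels at which distribution-free bounds fail (Theorem~\ref{thm:levels}). We also identify the critical radius from which on the conclusion of \citet{hu} can fail (Theorem~\ref{thm:radius}).

\paragraph{Related work:}
The closest successor of Theorem~2 of \citet{hu} that we know is due to \citet{holland}. He proved that minimizing sequences are Bayes consistent for binary margin losses and smooth, strictly increasing optimized certainty equivalents. These criteria correspond to a divergence \emph{penalty} with a fixed multiplier. His statement has no rate, and he left multi-class losses open. \citet{sypherd} proved calibration of the $\alpha$-loss, a family that contains the losses obtained from the logistic loss under a fixed KL penalty. \citet{fan} gave conditions for calibration of the average top-$k$ loss. With a divergence \emph{constraint}, the multiplier depends on the distribution and can tend to zero, which is the source of our different exponents.

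The 0-1 theory was developed further by \citet{zhai}, \citet{holland} and \citet{aigner}, and \citet{slowik} related DRSL to reweighted risk minimization. For adversarial perturbations of the input, it is known that ties created by the adversary make convex losses inconsistent \citep{meunier,frankniles}, and \citet{frank} proved surrogate risk bounds in that model. Ties are the obstruction here too. We also use the maximum entropy view of minimax learning \citep{grunwald}.

\section{Review of Calibration and DRSL}\label{sec:review}
In this section, we set up the classification problem, state our assumptions, and recall adversarial risk minimization.

\paragraph{Surrogate losses:}
Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\ell(a,y)\in[0,\infty)$ be the loss of a score $a$ in a Euclidean space. For $q\in\R_{\ge0}^K$, write $|q|=\sum_yq_y$ and
\[
H(q)=\inf_a\sum_yq_y\,\ell(a,y).
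\]
This function is concave and positively homogeneous. It is continuous on $\R^K_{\ge0}$ \citep[Theorem~10.2]{rockafellar}. We assume the following throughout.
\begin{itemize}[leftmargin=3em]
\item[(L1)] The loss is convex in $a$, and the set of loss vectors $\ell(a,\cdot)$ is invariant under permutations of the labels.
\item[(L2)] The loss is calibrated: there is a continuous convex $\psi$ on $[0,1]$, with $\psi(0)=0$ and $\psi>0$ elsewhere, such that for every probability vector $q$, every $a$ and every $j\in\arg\min_y\ell(a,y)$,
\[
\sum_yq_y\,\ell(a,y)-H(q)\ge\psi\big(\max_yq_y-q_j\big).
\]
\end{itemize}
Put $\psi^{-1}(u)=\max\{s\in[0,1]:\psi(s)\le u\}$, which is concave on $[0,\infty)$. Let $\tau_k$ be the value of $H$ at the uniform distribution on $k$ labels. We call $\tau_2,\dots,\tau_K$ the \emph{tie levels}, and we write
\[
\tau=\tau_2,\qquad \psi_2(s)=\tau-H\big(\tfrac{1+s}2,\tfrac{1-s}2,0,\dots,0\big).
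\]
The assumptions hold with $\psi=\psi_2$ for binary convex margin losses $\phi$ with $\phi'(0)<0$, where $\tau=\phi(0)$. They also hold with $\psi=\psi_2$ for the softmax cross-entropy, where $\tau_k=\log k$ \citep{bartlett,pires}. Appendix~\ref{app:lemmas} recalls the argument. We have $\psi_2(s)=s$ for the hinge loss, and $\psi_2(s)\asymp s^2$ for the logistic, exponential, squared and cross-entropy losses.

\paragraph{Classification setting:}
Let $P$ be the training distribution on $\mathcal X\times\mathcal Y$, let $\E$ denote expectation under $P$, and let $\eta_y(x)=P(Y=y\mid X=x)$. A predictor is a measurable score function $g$ together with a measurable prediction $h(x)\in\arg\min_y\ell(g(x),y)$. For the losses just named, this is the usual sign or argmax rule. The excess misclassification rate on the training distribution is
\[
e(g)=P(h(X)\ne Y)-\inf_{h'}P(h'(X)\ne Y)=\E\big[\max_y\eta_y(X)-\eta_{h(X)}(X)\big].
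\]

\paragraph{DRSL with $f$-divergences:}
We normalize $f(1)=f'(1)=0$, which does not change the divergence, and assume the following.
\begin{itemize}[leftmargin=3em]
\item[(F1)] $f$ is finite and continuous on $[0,\infty)$, and $f''$ is continuous and positive on $(0,\infty)$.
\item[(F2)] $\inf_{v\ge1}v^3f''(v)>0$ and $\sup_{v\ge0}f(2v)/(1+f(v))<\infty$.
\end{itemize}
This covers the Jensen--Shannon divergence and the Cressie--Read divergences $f''(v)\propto v^{\alpha-2}$ of every order $\alpha>0$. The orders $1/2$, $1$ and $2$ give the Hellinger, KL and Pearson (PE) divergences.

A \emph{ratio} is a measurable function $r(x,y)\ge0$ with $\E[r]=1$. Let $D(r)=\E[f(r)]$, and let $\U_\delta$ be the set of ratios with $D(r)\le\delta$. For a radius $\delta>0$, define
\[
\Radv(g)=\sup_{r\in\U_\delta}\E[r(X,Y)\,\ell(g(X),Y)],\qquad V(\delta)=\inf_g\Radv(g),\qquad \eps(g)=\Radv(g)-V(\delta).
\]
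The infimum is over all predictors. As in \citet{hu}, this problem is called adversarial risk minimization (ARM). Their Theorem~2 does not assume convexity of $\ell$ or curvature of $f$, so our assumptions are stronger. They do cover all the surrogate losses and divergences named in that paper.

\section{Analysis of Approximate Solutions of ARM}\label{sec:main}
We now ask how large $e(g)$ can be when $\eps(g)$ is small. The answer is governed by one function, which combines the loss with the behavior of $f$ near zero:
\begin{equation}\label{eq:omega}
\Omega(u)=\sup_{0<v\le1}b(v)\,\psi^{-1}(u/v),\qquad\text{where } b(v)=f(0)-f(v).
\end{equation}
The function $b$ is concave and increasing on $[0,1]$. The function $\Omega$ is non-decreasing, $\Omega(u)/u$ is non-increasing, and $\Omega\ge f(0)\psi^{-1}$. Splitting the supremum at $v=\sqrt u$ shows that $\Omega(u)\to0$ as $u\to0$.

\paragraph{The upper bound:}
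Our main result applies to every predictor that does better than a two-way tie. In binary classification, this only asks $g$ to beat the constant score $0$.

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $f$, $\ell$ and $\delta$, such that the following holds for every $P$ and every $g$ with $\Radv(g)<\tau$. With $\Gamma=\tau-V(\delta)$,
\begin{equation}\label{eq:gap}
e(g)\le C\left(\psi^{-1}(\eps(g))+\sqrt{\eps(g)\,\frac{\Omega(\Gamma)}{\Gamma}}\right).
\end{equation}
In particular, uniformly in $P$,
\begin{equation}\label{eq:free}
e(g)\le C\sqrt{\Omega(\eps(g))}.
\end{equation}
For the cross-entropy loss, $C$ does not depend on $K$.
\end{theorem}
See Appendix~\ref{app:upper} for the proof. For the cross-entropy loss with the KL or PE divergence, the theorem reads
\[
\Radv(g)<\log2\quad\Longrightarrow\quad e(g)\le \frac{C\sqrt{\eps(g)}}{(\log2-V(\delta))^{1/4}}\le C\,\eps(g)^{1/4}.
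\]
The case $\eps(g)=0$ already adds to Theorem~2 of \citet{hu}. When $V(\delta)<\tau$, \emph{every} solution is Bayes optimal almost surely under $P$ itself. This includes the inputs to which the adversary gives zero weight, as it may under the PE divergence. They obtained this conclusion for one particular solution, and for all solutions in the KL case.

\paragraph{The lower bound:}
Let $\mathcal E(\eps)$ be the supremum of $e(g)$ over all $P$ and $g$ with $\Radv(g)<\tau$ and $\eps(g)\le\eps$. This is the best possible right-hand side of Eq.~\eqref{eq:free}. We exclude radii $\delta\ge f(0)+f'(\infty)$, for which $\U_\delta$ contains every ratio. This excludes nothing for KL and PE.

\begin{theorem}\label{thm:lower}
Let $0<\delta<f(0)+f'(\infty)$. There is $c>0$ such that, for all sufficiently small $\eps>0$,
\[
\mathcal E(\eps)\ge c\sqrt{\psi_2^{-1}(\eps)+b(\eps)}.
\]
Distributions with three inputs and two labels suffice.
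\end{theorem}
See Appendix~\ref{app:lower} for the proof. Suppose $\psi=\psi_2$. If $f'(0)>-\infty$, then $b(v)\asymp v$, and concavity gives $\Omega\asymp\psi^{-1}$. The two theorems then yield
\[
\mathcal E(\eps)\asymp\sqrt{\psi^{-1}(\eps)}
\]
for every such loss, which is the square root of the classical bound. For general $f$, if $\psi(s)\asymp s^p$, then $\Omega(\eps)\asymp\sup_{\eps\le v\le1}b(v)(\eps/v)^{1/p}$. In the Cressie--Read family, $b(v)$ is of order $v^\alpha$ for $\alpha<1$, $v+v\log(1/v)$ for $\alpha=1$, and $v$ for $\alpha>1$. So the bounds match again, and we obtain Table~\ref{tab:rates}. We do not claim that they match for every pair $(f,\ell)$.

\begin{table}[h]
\centering
\caption{The exact order of $\mathcal E(\eps)$ as $\eps\to0$ for the Cressie--Read divergence of order $\alpha$ and a fixed radius as in Theorem~\ref{thm:lower}. The last column is the classical rate.}\label{tab:rates}
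\smallskip
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|c||c|}\hline
Loss & $0<\alpha<\frac12$ & $\frac12\le\alpha<1$ & $\alpha=1$ (KL) & $\alpha>1$ & $\delta=0$\\\hline\hline
Cross-entropy, logistic, exponential, squared & $\eps^{\alpha/2}$ & $\eps^{1/4}$ & $\eps^{1/4}$ & $\eps^{1/4}$ & $\eps^{1/2}$\\\hline
Hinge & $\eps^{\alpha/2}$ & $\eps^{\alpha/2}$ & $\sqrt{\eps\log(1/\eps)}$ & $\eps^{1/2}$ & $\eps$\\\hline
\end{tabular}
\end{table}

\paragraph{Why is a square root lost?}
A nearly optimal predictor is nearly Bayes optimal for the worst-case distribution. If it has excess error $e$ under $P$, the adversary must have spent a budget of order $e^2$ on weakening Bayes labels. Against this predictor, that budget is wasted. The proof turns this into the inequality $V(\delta+ce^2)\le\Radv(g)$, valid once $e$ is large compared with $\psi^{-1}(\eps(g))$. It remains to ask how fast $V$ grows with the radius. Just below the tie level, an extra budget $\kappa$ may raise $V$ by only about $\psi(\kappa)$. Hence $\eps(g)$ can be as small as $\psi(e^2)$, up to constants.

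\begin{rem}[Finiteness of $f(0)$ is needed]
Suppose $f(0+)=\infty$, as for the reverse KL divergence. Take a noiseless input of mass $p$, and a second input with label probabilities $(1\pm\theta)/2$. Fix $\theta>0$ so small that the adversary can balance the second input. Then $V(\delta)\ge(1-p)\tau$. The adversarial mass of the noiseless input is bounded away from zero. So a predictor that is confident there, and wrong but sufficiently close to a tie at the second input, has $\Radv(g)<\tau$. It has $\eps(g)\le p\tau$ and $e(g)\ge(1-p)\theta$. Letting $p\to0$ rules out any bound like Eq.~\eqref{eq:free}.
\end{rem}

\section{Tie Levels and the Critical Radius}\label{sec:ties}
In this section, we drop the condition $\Radv(g)<\tau$. We first consider bounds that are uniform in $P$, and then a fixed $P$.

\paragraph{Higher risk levels:}
With many classes, $V(\delta)$ may well exceed $\tau$. For divergences such as KL and Hellinger, the tie levels are the only obstruction.

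\begin{theorem}\label{thm:levels}
Suppose $f'(0)=-\infty$, and let $I\subset\R\setminus\{\tau_2,\dots,\tau_K\}$ be compact. There is $C=C(f,\ell,\delta,I)$ such that, for every $P$ with $V(\delta)\in I$ and every $g$,
\begin{equation}\label{eq:sqrt}
e(g)\le C\left(\psi^{-1}(\eps(g))+\sqrt{\eps(g)}\right).
\end{equation}
Conversely, for each $k\in\{2,\dots,K\}$ there are a distribution with $V(\delta)=\tau_k$ and predictors $g_n$ with $\eps(g_n)\to0$ and $\inf_ne(g_n)>0$. The converse does not need $f'(0)=-\infty$.
\end{theorem}
See Appendix~\ref{app:levels} for the proof. The case $k=2$ shows that the threshold $\tau$ in Theorem~\ref{thm:upper} cannot be raised.

\paragraph{A fixed distribution:}
Let $k$ be the largest integer such that $\eta(X)$ has $k$ nonzero entries with positive probability. Call a distribution \emph{flat} if its conditional label distribution is almost surely uniform on $k$ labels. The \emph{critical radius} is
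\[
\delta_c=\inf\{D(r): r\text{ is a ratio and } r\cdot P\text{ is flat}\}.
\]
It does not depend on the loss. Let $G_k(x)$ and $M_k(x)$ be the geometric and harmonic means of the $k$ largest entries of $\eta(x)$, taken to be zero if one of these entries is zero. Then
\begin{equation}\label{eq:critical}
\delta_c=-\log\E[kG_k(X)]\quad\text{for KL},\qquad \delta_c=\frac1{\E[kM_k(X)]}-1\quad\text{for PE},
\end{equation}
where PE means $f(v)=(v-1)^2$.

\begin{theorem}\label{thm:radius}
Suppose that $P$ is not flat.
\begin{enumerate}[label=(\roman*)]
\item Let $\delta<\delta_c$. If $g$ solves ARM and $r^*$ attains $\Radv(g)$, then $g$ predicts a Bayes label of $P$ almost surely under $r^*\cdot P$. If $k=2$ or $f'(0)=-\infty$, then Eq.~\eqref{eq:sqrt} holds for all predictors, with a constant that depends on $P$.
\item Let $\delta\ge\delta_c$. Then there are predictors with $\eps(g_n)\to0$ and $\inf_ne(g_n)>0$.
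\item Let $K=2$. Every $g$ with $\Radv(g)<\tau$ satisfies $e(g)\le C\sqrt{\delta_c-\delta}$, where $C$ depends only on $f$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:radius} for the proof. Thus, for non-flat $P$, in binary classification and for KL with any number of classes, \emph{all minimizing sequences of ARM are Bayes consistent if and only if $\delta<\delta_c$}.

\begin{rem}[The restriction on the radius]
The first sentence of (i) is the first assertion of Theorem~2 of \citet{hu}, which is stated there for all radii. A restriction is needed, because the adversary can create ties. Take two equally likely inputs with $\eta_1=0.89$ and $\eta_1=0.11$, the logistic loss, and the KL radius $\delta=0.5$. Here $\delta_c\approx0.469$, and the uniform distribution on the four pairs $(x,y)$ lies in the ball. Under it, every $g\not\equiv0$ has risk above $\log2$. So $g\equiv0$ is the only optimal score function, and every ratio in the ball is a worst case for it. Any fixed convention for ${\rm sign}(0)$ is wrong at one of the two inputs.
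\end{rem}

\paragraph{Implication for classification:}
Approximate optimization is no escape from the pessimism found by \citet{hu}. By (iii), close to the critical radius, \emph{any} binary predictor that beats the constant score is nearly Bayes optimal for the training distribution, whatever model or algorithm produced it. From the critical radius on, the constant score is itself optimal.

\section{Conclusion}
We bounded the excess misclassification rate of approximate solutions of DRSL with $f$-divergences. Below the first tie level, the bounds are distribution-free, and they are optimal for the usual losses and divergences. For cross-entropy with KL or PE, the exponent is $1/4$. We also located the risk levels and the radius at which the guarantee is lost.

\appendix
\section{Auxiliary Lemmas}\label{app:lemmas}
For a weight function $r\ge0$, not necessarily normalized, write $r_y=r(x,y)$ and $q_y=\eta_yr_y$, omitting $x$. Define
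\[
L(r,g)=\E\sum_yq_y\,\ell(g(X),y),\qquad \Hb(r)=\E H(q),\qquad e_r(g)=\E\big[\max_yq_y-q_h\big].
\]
If $r$ is a ratio, then $|q|\,dP_X$ is a probability measure. So (L2) and Jensen's inequality give
\begin{equation}\label{eq:calib}
e_r(g)\le\psi^{-1}\big(L(r,g)-\Hb(r)\big).
\end{equation}
For $0\le u\le2v$ we have $f(u)\le f(0)+f(2v)$. By (F2), there is therefore $C_0=C_0(f,\delta)>\delta$ such that
\begin{equation}\label{eq:double}
r\in\U_\delta,\quad 0\le\tilde r\le2r\quad\Longrightarrow\quad D(\tilde r)\le C_0.
\end{equation}
For $0\le m\le1/2$, the function $\tilde r/(1-m)$ is a convex combination of $\tilde r$ and $2\tilde r$, with weight $m/(1-m)\le 2m$ on the latter. Hence
\begin{equation}\label{eq:norm}
r\in\U_\delta,\quad 0\le\tilde r\le r\quad\Longrightarrow\quad D\big(\tilde r/(1-m)\big)\le D(\tilde r)+2mC_0.
\end{equation}

To check (L2) for the examples of Section~\ref{sec:review}, let $i$ maximize $q_y$, let $j\ne i$ minimize $\ell(a,y)$, and let $\bar q$ be $q$ with entries $i$ and $j$ replaced by their average. Then $\sum_yq_y\ell(a,y)\ge\sum_y\bar q_y\ell(a,y)\ge H(\bar q)$. For $K=2$ and for the Shannon entropy,
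\[
H(\bar q)-H(q)=(q_i+q_j)\,\psi_2\Big(\frac{q_i-q_j}{q_i+q_j}\Big)\ge\psi_2(q_i-q_j).
\]

\begin{lem}[Ties]\label{lem:ties}
Let $S$ be a set of $k$ labels.
\begin{enumerate}[label=(\roman*)]
\item For $j\in S$ and $\zeta>0$, some score satisfies $\ell(a,j)\le\ell(a,y)\le\tau_k+\zeta$ for all $y\in S$. This score admits a prediction that is $j$ or lies outside $S$.
\item If a probability vector $q$ is supported in $S$, then $H(q)\le\tau_k-\psi(\max_Sq_y-\min_Sq_y)$.
\item $\ell(a,i)+\ell(a,j)\ge2\tau$ for all $a$ and $i\ne j$. If $\sum_yq_y\ell(a,y)<\tau|q|$, then exactly one label $i$ has $\ell(a,i)<\tau$, and $q_i>|q|/2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Take a score whose mean loss on $S$ is at most $\tau_k+\zeta$. Average the scores whose loss vectors are its permutations within $S$. By (L1), all losses on $S$ are now at most $\tau_k+\zeta$. One more permutation places the smallest of them at $j$.

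(ii) Apply (L2) to this score, with $j$ minimizing $q_y$ on $S$, and let $\zeta\to0$.

(iii) The first claim follows from the definition of $\tau$. In the second, some label has $\ell(a,i)=\tau-d$ with $d>0$. All other losses are then at least $\tau+d$, so $0>d(|q|-2q_i)$.
\end{proof}

The next lemma is a maximum entropy theorem of the kind studied by \citet{grunwald}. We prove it because $\U_\delta$ need not be weakly compact.

\begin{lem}[Minimax]\label{lem:minimax}
$V(\delta)=\sup_{r\in\U_\delta}\Hb(r)$ for all $\delta>0$. In particular, $V$ is concave and $V\le\tau_K$.
\end{lem}
\begin{proof}
The inequality $\ge$ is immediate. For the converse, let $W(d,m)$ be the supremum of $\Hb(r)$ over bounded $r\ge0$ with $D(r)\le d$ and $\E[r]=m$. This function is concave, non-decreasing in $d$, and finite near $(\delta,1)$. Let $(\lambda,\mu)$ be a supergradient there, so that $\lambda\ge0$ and
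\[
\Hb(r)-\mu\E[r]-\lambda D(r)\le W(\delta,1)-\mu-\lambda\delta
\]
for all bounded $r\ge0$. Let $T(x)$ be the supremum of $H(q)-\mu|q|-\lambda\sum_y\eta_yf(r_y)$ over $(r_y)\in\R_{\ge0}^K$. By continuity, rational vectors suffice. Maximizing over the first $n$ of them and using monotone convergence gives $\E[T]\le W(\delta,1)-\mu-\lambda\delta$.

Fix $\zeta>0$ and $x$ with $T(x)<\infty$. On the cone of vectors $q\ge0$ supported in ${\rm supp}\,\eta(x)$, the concave function $H$ lies below the convex function $T(x)+\mu|q|+\lambda\sum_y\eta_yf(q_y/\eta_y)$. So an affine function $\langle v,q\rangle+v_0$ lies between them. Homogeneity of $H$ gives $v_0\ge0$ and $H(q)\le\langle v,q\rangle$. By the minimax theorem on the simplex, there is a score with $\ell(a,y)<v_y+\zeta$ on ${\rm supp}\,\eta(x)$, and we may take it rational. This score satisfies
\[
\sum_yq_y\ell(a,y)\le T(x)+(\mu+\zeta)|q|+\lambda\sum_y\eta_yf(r_y)\quad\text{for all }(r_y)\in\R^K_{\ge0}.
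\]
Let $g(x)$ be the first rational score with this property. It is measurable, since the property can be checked on rational $(r_y)$. For $r\in\U_\delta$, integration gives $L(r,g)\le W(\delta,1)+\zeta\le\sup_{\U_\delta}\Hb+\zeta$.
\end{proof}

We now show that errors under $P$ allow the adversary to recover part of its budget. Call $t\in(0,1)$ \emph{admissible} if $c_t:=|f'(t)|-f(0)>0$. All small $t$ are admissible, because $f(0)=\int_0^1|f'|$ and $|f'|$ is strictly decreasing on $(0,1)$. By (F1) and (F2), there is $c_t'>0$ such that $f(v)-c_t'/v$ is convex on $[t,\infty)$.

Given $g$, let $i=i(x)$ be the first Bayes label, $j=h(x)$, and $\theta=\eta_i-\eta_j$. Put $A=\{x:\theta>0\}$ and $B=\{(x,i(x)):x\in A\}$. On $A$ we have $\ell(g(x),i)\ge\ell(g(x),j)$. By Lemma~\ref{lem:ties}(iii), the loss of $g$ is therefore at least $\tau$ on $B$.

\begin{lem}[Recovering budget]\label{lem:repair}
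Let $t$ be admissible, let $e=e(g)>0$, and let $r$ be a ratio with $D(r)<\infty$. There are a ratio $r'$ and numbers $m\in[0,1]$ and $Z\ge0$ such that, with $\beta=\E[r'\mathbf 1_B]\in(0,1]$,
\begin{gather}
L(r',g)\ge\frac{L(r,g)+m\tau}{1+m},\qquad D(r')\le D(r)-c_tm-Z,\label{eq:rep1}\\
Z\ge\frac{c_t'}{4\beta}\Big(e-\frac{e_r(g)+m}{t}\Big)_+^2.\label{eq:rep2}
\end{gather}
Moreover, with $c_1=\min\{c_tt^2/4,\;c_t'/16\}$,
\begin{equation}\label{eq:rep3}
L(r',g)\ge\min\{L(r,g),\tau\},\qquad D(r')\le D(r)-\frac{c_1}{\beta}\Big(e-\frac{e_r(g)}t\Big)_+^2.
\end{equation}
\end{lem}
\begin{proof}
We modify $r$ in three steps.

\emph{Raising.} On $A$, replace $r_i$ by $\max\{r_i,t\}$. Let $m\le t$ be the added mass. Then $L$ grows by at least $m\tau$, and $D$ falls by at least $m|f'(t)|$. For the new weights, put $N=\eta_i+\eta_j$, $M=q_i+q_j$ and $u=q_i-q_j$ on $A$. We have $M>0$ and $\E[u_+\mathbf 1_A]\le e_r(g)+m$.

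\emph{Averaging.} At each $x\in A$ with $\eta_j>0$ and $r_j>r_i$, replace both weights by $M/N$. This moves mass from $j$ to $i$, so $L$ does not decrease. (An infinitesimal version of this move appears in the proof of Theorem~2 of \citealp{hu}.) Both weights are at least $t$, so $M/N\ge t$. By convexity of $f(v)-c'_t/v$, the sum $\sum_y\eta_yf(r_y)$ falls by at least $c_t'$ times
\[
\frac{\eta_i^2}{q_i}+\frac{\eta_j^2}{q_j}-\frac{N^2}M=\frac{(\theta M-Nu)^2}{4q_iq_jM}\ge\frac{(\theta-Nu/M)^2}{M}\ge\frac{(\theta-u_+/t)_+^2}{M}.
\]
At the other points of $A$ we have $u\ge r_i\theta\ge t\theta$, so the last expression is zero. Let $Z$ be the total decrease of $D$ in this step. By the Cauchy--Schwarz inequality,
\[
Z\ge\frac{c_t'}{\E[M\mathbf 1_A]}\Big(e-\frac{e_r(g)+m}t\Big)_+^2.
\]
After this step, $q_i\ge M/2$ and $q_i\ge t\theta$ everywhere on $A$.

\emph{Normalizing.} Divide the weights by $1+m$ to obtain $r'$. Then $\beta\ge\E[M\mathbf 1_A]/4$, which gives Eq.~\eqref{eq:rep2}, and $\beta\ge te/2$. Convexity gives $f(v/(1+m))\le(f(v)+mf(0))/(1+m)$. Hence $D(r')\le(1+m)D(r')\le D(r)-c_tm-Z$, and Eq.~\eqref{eq:rep1} follows.

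Finally, let $\bar e=(e-e_r(g)/t)_+$. If $m\ge t\bar e/2$, then $c_tm\ge c_tt^2\bar e^2/(4\beta)$, because $\beta\ge t\bar e/2$. Otherwise, Eq.~\eqref{eq:rep2} gives $Z\ge c_t'\bar e^2/(16\beta)$. This proves Eq.~\eqref{eq:rep3}.
\end{proof}

The adversary will spend the recovered budget on removing mass from majority labels. Let $\Delta(q)=\tau|q|-H(q)$, which is convex, continuous and positively homogeneous. By Lemma~\ref{lem:ties}(iii), $\Delta(q)>0$ is possible only if some label has more than half of the mass.

\begin{lem}[Reaching the tie level]\label{lem:flatten}
There is $c_\ell\in(0,1]$ with the following property. Suppose $\Delta(q)>0$, and let $y$ be the majority label. Let $\sigma\in(0,1]$ be the smallest number such that multiplying $q_y$ by $1-\sigma$ makes $\Delta$ zero. Then
\[
\Delta(q)\ge c_\ell\,q_y\,\psi(\sigma/4).
\]
For the cross-entropy loss, we can take $c_\ell=1$.
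\end{lem}
\begin{proof}
Let $y=1$, $n=|q|-q_1$ and $\chi(z)=\Delta(z,q_2,\dots,q_K)$. Since $\chi(n)\le0$, the number $\sigma$ exists and $z_0:=(1-\sigma)q_1\ge n$.

For cross-entropy, the chain rule for entropy shows that $\chi(z)$ equals $(z+n)\psi\big(\frac{z-n}{z+n}\big)$ plus a constant, for $z\ge n$. By convexity and $2n+\sigma q_1\le2q_1$,
\[
\Delta(q)=\chi(q_1)-\chi(z_0)\ge\chi(n+\sigma q_1)-\chi(n)=(2n+\sigma q_1)\,\psi\Big(\frac{\sigma q_1}{2n+\sigma q_1}\Big)\ge2q_1\psi(\sigma/2).
\]

For a general loss, Lemma~\ref{lem:ties}(ii) gives $\Delta(1,0,\dots,0)\ge\psi(1)$. By continuity, there is $n_0>0$ such that $\Delta(q)\ge|q|\psi(1)/2$ whenever $n\le n_0|q|$. It remains to treat $n>n_0|q|$.

Let $z=(z_0+q_1)/2$ and $\tilde q=(z,q_2,\dots,q_K)$, so that $\chi(z)>0$. For $0<\zeta<\chi(z)$, choose $a$ with $\sum_y\tilde q_y\ell(a,y)\le H(\tilde q)+\zeta<\tau|\tilde q|$. By Lemma~\ref{lem:ties}(iii), $d:=\tau-\ell(a,1)>0$ and label $1$ has the smallest loss. Since $\sum_{j\ge2}q_j(\ell(a,j)-\tau)<zd$, some $j\ge2$ satisfies
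\[
\ell(a,j)-\ell(a,1)<d(z+n)/n\le d/n_0.
\]
Exchange the losses of labels $1$ and $j$, and apply (L2) to the resulting score:
\[
\zeta+(z-q_j)\frac d{n_0}\ge|\tilde q|\,\psi\Big(\frac{z-q_j}{|\tilde q|}\Big)\ge(z-q_j)\frac{\psi(\sigma/4)}{\sigma/4}.
\]
The last step uses $z-q_j\ge\sigma q_1/2$ and $|\tilde q|\le2q_1$. Therefore
\[
\Delta(q)\ge\tau|q|-\sum_yq_y\ell(a,y)\ge(q_1-z)d=\frac{\sigma q_1d}2\ge2n_0q_1\psi(\sigma/4)-n_0\zeta.
\]
Let $\zeta\to0$ and take $c_\ell=\min\{1/2,2n_0\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $\gamma=\tau-\Radv(g)=\Gamma-\eps(g)>0$. Fix an admissible $t$ and any $\eps\in(\eps(g),\Gamma]$, and put
\[
\kappa=c_1\big(e(g)-\psi^{-1}(\eps)/t\big)_+^2.
\]
We will show that $\kappa\le C\eps\,\Omega(\Gamma)/\Gamma$. Letting $\eps\downarrow\eps(g)$ then gives Eq.~\eqref{eq:gap}. We may assume $\kappa>0$.

By Lemma~\ref{lem:minimax}, there is $r\in\U_\delta$ with $\Hb(r)>\Radv(g)-\eps$. By Eq.~\eqref{eq:calib}, $e_r(g)\le\psi^{-1}(\eps)$. Lemma~\ref{lem:repair} provides a ratio $r'$ with
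\begin{equation}\label{eq:rprime}
D(r')\le\delta-\kappa/\beta\le\delta-\kappa,\qquad L(r',g)>\Radv(g)-\eps.
\end{equation}

\paragraph{Step 1: Errors cost as much as a larger radius.}
We claim that
\begin{equation}\label{eq:trade}
\Hb(\tilde r)\le\Radv(g)\qquad\text{for all }\tilde r\in\U_{\delta+\kappa}.
\end{equation}
Indeed, $(r'+\tilde r)/2\in\U_\delta$, so $L(\tilde r,g)\le2\Radv(g)-L(r',g)<\Radv(g)+\eps$. Suppose $\Hb(\tilde r)>\Radv(g)$. Then $e_{\tilde r}(g)\le\psi^{-1}(\eps)$ by Eq.~\eqref{eq:calib}. Applying Lemma~\ref{lem:repair} to $\tilde r$ gives a ratio in $\U_\delta$ under which the risk of $g$ is at least $\min\{\Hb(\tilde r),\tau\}>\Radv(g)$. This is a contradiction.

\paragraph{Step 2: Far from the tie level.}
Let $r''=r'(1+\mathbf 1_B)/(1+\beta)$. This is a ratio, and $D(r'')\le C_0$ by Eq.~\eqref{eq:double}. The loss is at least $\tau$ on $B$, and $L(r',g)\le\tau-\gamma$. So
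\[
L(r'',g)\ge\frac{L(r',g)+\beta\tau}{1+\beta}\ge L(r',g)+\frac{\beta\gamma}2.
\]
Let $s=\kappa/(\beta C_0)$. By Eq.~\eqref{eq:rprime}, $s\le\delta/C_0<1$ and $(1-s)r'+sr''\in\U_\delta$. Hence $\Radv(g)\ge L(r',g)+s\beta\gamma/2$, which gives $\kappa\gamma\le2C_0\eps$.

Put $\Gamma_0=\psi(c_\ell/8)/2$ and suppose $\Gamma>\Gamma_0$. If $\eps\le\Gamma/2$, then $\gamma\ge\Gamma/2$ and $\kappa\le4C_0\eps/\Gamma$. Otherwise, $\kappa\le c_1\le2c_1\eps/\Gamma$. Since $\Omega(\Gamma)\ge\Omega(\Gamma_0)>0$, the required bound holds in both cases.

\paragraph{Step 3: Close to the tie level.}
Now suppose $\Gamma\le\Gamma_0$. Let $q$ be associated with $r$, and put
\[
\Gamma_r=\E\Delta(q)=\tau-\Hb(r),\qquad G=\E[\Delta(q)_+].
\]
Then $\gamma\le\Gamma\le\Gamma_r\le G$ and $\Gamma_r<\gamma+\eps\le2\Gamma$.

Where $\Delta(q)>0$, let $y$ and $\sigma$ be as in Lemma~\ref{lem:flatten}. Elsewhere let $\sigma=0$. For $s\in[0,1]$, obtain $r^s$ from $r$ by multiplying $r_y$ by $1-s\sigma$. Then $\E[r^s]=1-sm$, where $m=\E[\sigma q_y]$. By convexity of $\Delta$,
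\begin{equation}\label{eq:deficit}
\tau\E[r^s]-\Hb(r^s)\le\Gamma_r-sG.
\end{equation}
Lemma~\ref{lem:flatten} and Jensen's inequality give $\psi(m/4)\le G/c_\ell$. Using the concavity of $\psi^{-1}$ and $\Gamma_r\le2\Gamma_0$, we get
\begin{equation}\label{eq:mass}
m\le\frac4{c_\ell}\psi^{-1}(G),\qquad \frac{m\Gamma_r}G\le\frac4{c_\ell}\psi^{-1}(\Gamma_r)\le\frac12.
\end{equation}

Next we bound the divergence. At a point with $\Delta=\Delta(q)>0$, let $v=\min\{r_y,1\}$. Lemma~\ref{lem:flatten} gives $\sigma\le(4/c_\ell)\psi^{-1}(\Delta/(\eta_yv))$. By convexity of $f$ and Eq.~\eqref{eq:omega},
\[
f\big((1-s\sigma)r_y\big)-f(r_y)\le s\sigma\,b(v)\le\frac{4s}{c_\ell}\,\Omega\Big(\frac\Delta{\eta_y}\Big)\le\frac{4s}{c_\ell}\,\Omega(G)\Big(1+\frac{\Delta}{\eta_yG}\Big).
\]
Multiplying by $\eta_y$ and integrating gives $D(r^s)\le\delta+8s\Omega(G)/c_\ell$.

Choose $s=\min\{\Gamma_r,2\eps\}/G$. By Eq.~\eqref{eq:mass}, $sm\le1/2$. Let $\tilde r=r^s/(1-sm)$. Equations~\eqref{eq:norm} and~\eqref{eq:mass}, together with $\psi^{-1}\le\Omega/f(0)$, give
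\[
D(\tilde r)\le\delta+C_1s\,\Omega(G),\qquad C_1=\frac8{c_\ell}\Big(1+\frac{C_0}{f(0)}\Big).
\]
We also have $\Gamma_r-sG<\gamma(1-sm)$. This is clear if $sG=\Gamma_r$. If $sG=2\eps$, it follows from $\Gamma_r-2\eps<\gamma-\eps$ and $\gamma sm\le2\eps m\Gamma_r/G\le\eps$. So Eq.~\eqref{eq:deficit} gives $\Hb(\tilde r)>\tau-\gamma=\Radv(g)$. By Eq.~\eqref{eq:trade}, $D(\tilde r)>\delta+\kappa$. Therefore
\[
\kappa<C_1s\,\Omega(G)\le2C_1\eps\frac{\Omega(G)}G\le2C_1\eps\frac{\Omega(\Gamma)}\Gamma.
\]
This proves Eq.~\eqref{eq:gap}.

For $0\le u\le\Gamma$, we have $u\,\Omega(\Gamma)/\Gamma\le\Omega(u)$ and $\psi^{-1}(u)^2\le\psi^{-1}(u)\le\Omega(u)/f(0)$. Taking $u=\eps(g)$ gives Eq.~\eqref{eq:free}. The loss enters the constants only through $\psi$ and $c_\ell$. For cross-entropy, neither depends on $K$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use inputs $x_0,x_1,x_2$ and labels $1,2$, and write $D(Q\|P)$ for the divergence. Call $Q$ \emph{balanced} if $Q(x,1)=Q(x,2)$ for every $x$. Define
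\[
\Delta(Q)=\sum_{x:\,Q(x)>0}Q(x)\,\psi_2\Big(\frac{|Q(x,1)-Q(x,2)|}{Q(x)}\Big).
\]
This function is convex and at most $\tau$. Since $\psi_2\ge\psi$ by Lemma~\ref{lem:ties}(ii), it vanishes exactly on balanced distributions. By Lemma~\ref{lem:minimax}, $\tau-V(\delta)$ is the minimum of $\Delta$ over the ball, which is compact.

\paragraph{A critical distribution.}
Let $P_{p,\theta}$ give the three inputs masses $\frac{1-p}2,\frac{1-p}2,p$, and let label $1$ have conditional probabilities $\frac{1+\theta}2,\frac{1+\nu}2,1$. Let $d(p)$ be the minimum of $D(Q\|P_{p,0})$ over balanced $Q\ll P_{p,0}$. Such a $Q$ gives no mass to $x_2$ and is determined by $Q(x_0)\in[0,1]$. So $d$ is continuous on $[0,1)$. Fix $\nu\in(0,1)$ so small that $d(0)<\delta$. By Jensen's inequality,
\[
d(p)\ge pf(0)+(1-p)f\Big(\frac1{1-p}\Big)\longrightarrow f(0)+f'(\infty)>\delta\qquad(p\to1).
\]
Hence there is $p^*\in(0,1)$ with $d(p^*)=\delta$ and $d(p)>\delta$ for all $p>p^*$. Write $P^*=P_{p^*,0}$, and let $Q^*$ attain $d(p^*)$. Both $Q^*(x_0)$ and $Q^*(x_1)$ are positive. Otherwise, moving a little mass to the empty input would lower the divergence, since $f'(0)<f'(v)$ for all $v>0$.

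\paragraph{Two ways to save budget.}
First, move mass $sQ^*(x_1)/2$ from $(x_1,2)$ to $(x_1,1)$. The result $Q$ has $\Delta(Q)\le\psi_2(s)$. The density $Q^*/P^*$ is strictly larger at $(x_1,2)$ than at $(x_1,1)$, and $f'$ is strictly increasing. So $D(Q\|P^*)\le\delta-cs$ for some $c>0$ and all small $s$. We take $s=\psi_2^{-1}(\eps)$.

Second, let $Q=(1-s)Q^*+sP^*$. Then $\Delta(Q)\le s\tau$. Treating $x_2$ separately and using convexity at the other inputs gives
\[
D(Q\|P^*)\le(1-s)\big(\delta-p^*f(0)\big)+p^*f(s)\le\delta-p^*b(s).
\]
We take $s=\eps/\max\{1,\tau\}$, so that $b(s)\ge b(\eps)/\max\{1,\tau\}$.

Put $\omega=\psi_2^{-1}(\eps)+b(\eps)$. For small $\eps$, the better of the two choices satisfies $\Delta(Q)\le\eps$ and $D(Q\|P^*)\le\delta-c'\omega$, with $c'>0$ independent of $\eps$. Moreover, $Q(x_0,1)=Q(x_0,2)$, and $u=Q(x_0)/P^*(x_0)$ lies in a fixed compact subset of $(0,\infty)$.

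\paragraph{Hiding a bias.}
The contribution of $x_0$ to $D(Q\|P_{p^*,\theta})$ is
\[
P^*(x_0)\left[\frac{1+\theta}2f\Big(\frac u{1+\theta}\Big)+\frac{1-\theta}2f\Big(\frac u{1-\theta}\Big)\right].
\]
This is even in $\theta$, and its second derivative is uniformly bounded for $|\theta|\le1/2$. So $D(Q\|P_{p^*,\theta})\le\delta-c'\omega+C\theta^2<\delta$ for $\theta=c''\sqrt\omega$ with a small constant $c''>0$. By continuity, we can fix $p\in(p^*,(1+p^*)/2)$ with $D(Q\|P_{p,\theta})<\delta$. For the training distribution $P_{p,\theta}$ we then have $V(\delta)\ge\tau-\eps$.

\paragraph{The predictor.}
Since $d(p)>\delta$, the ball around $P_{p,0}$ contains no balanced distribution. So some $g_0$ has adversarial risk $\tau-2\zeta$ under $P_{p,0}$, with $\zeta>0$. Let $\Lambda(x,y)$ equal $\tau$ at $x_0$ and $\ell(g_0(x),y)$ elsewhere.

Take any $Q'$ in the ball around $P_{p,\theta}$, and obtain $Q''$ by splitting its mass at $x_0$ equally between the two labels. By Jensen's inequality, $Q''$ lies in the ball around $P_{p,0}$. By Lemma~\ref{lem:ties}(iii),
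\[
\E_{Q'}\Lambda=\E_{Q''}\Lambda\le\E_{Q''}\ell(g_0(X),Y)\le\tau-2\zeta.
\]
Let $g$ agree with $g_0$ at $x_1$ and $x_2$. At $x_0$, use the score of Lemma~\ref{lem:ties}(i) with $S=\{1,2\}$ and $j=2$, and a prediction other than $1$. The loss of $g$ is at most $\Lambda+\zeta$. Under $P_{p,\theta}$ we therefore have
\[
\Radv(g)<\tau,\qquad\eps(g)\le\eps,\qquad e(g)\ge\frac{1-p}2\,\theta\ge\frac{1-p^*}4\,c''\sqrt\omega .
\]
This proves the theorem. For margin losses and cross-entropy, an arbitrarily small change of the scores makes the wrong prediction unique, so the bound does not rely on how ties are broken. \qed

\section{Proof of Theorem \ref{thm:levels}}\label{app:levels}
\begin{lem}\label{lem:slope}
Suppose $f'(0)=-\infty$, and suppose $V(d)\ge V(\delta)+2\nu$ for some $d>\delta$ and $\nu>0$. Then Eq.~\eqref{eq:sqrt} holds for all $g$, with $C=C(f,\ell,d,\nu)$.
\end{lem}
\begin{proof}
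We may assume $e(g)>0$ and $\eps(g)<\nu$. Fix $\eps\in(\eps(g),\nu]$. The function $F(u)=\sup_{r\in\U_u}L(r,g)$ is concave on $[0,\infty)$, and $F(d)\ge V(d)\ge F(\delta)+\nu$. With $\lambda=\nu/d$, it follows that
\begin{equation}\label{eq:slope}
F(\delta-s)\le\Radv(g)-\lambda s\qquad(0\le s\le\delta).
\end{equation}
Since $f'(0)=-\infty$, we can choose $t$ with $\lambda c_t\ge\tau_K+\nu+1\ge\Radv(g)+1$. Take $r\in\U_\delta$ with $\Hb(r)>\Radv(g)-\eps$, and apply Lemma~\ref{lem:repair}. By Eqs.~\eqref{eq:rep1} and~\eqref{eq:slope},
\[
\Radv(g)-\eps-m\Radv(g)\le L(r',g)\le\Radv(g)-\lambda c_tm-\lambda Z.
\]
So $m+\lambda Z\le\eps$. Equations~\eqref{eq:calib} and~\eqref{eq:rep2} now give
\[
e(g)\le\frac{\psi^{-1}(\eps)+\eps}t+2\sqrt{\frac\eps{\lambda c_t'}}.
\]
Use $\eps\le\sqrt{\nu\eps}$ and let $\eps\downarrow\eps(g)$.
\end{proof}

If $V(\delta)\in I\cap(-\infty,\tau)$, then $\Gamma$ is bounded away from zero. Equation~\eqref{eq:sqrt} follows from Eq.~\eqref{eq:gap} and $\Omega\le f(0)$ when $\eps(g)<\Gamma$, and from $e(g)\le1$ otherwise.

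The set $I'=I\cap(\tau,\infty)$ is compact. Since $\tau_1<\tau$, it avoids all of $\tau_1,\dots,\tau_K$. Let $H_v(q)=H(q)-v|q|$, and define the continuous function
\[
\Phi(v,q)=\max_{u\in[2/3,4/3]^K}H_v(u_1q_1,\dots,u_Kq_K)-H_v(q)\ge0.
\]
Suppose $\Phi(v,q)=0$ for a probability vector $q$ with support $S$. Then $q$ is a local maximizer, and hence a global one, of the concave function $H_v$ on the cone of vectors supported in $S$. By homogeneity, the maximum is zero. So $v$ is the maximum of $H$ over probability vectors supported in $S$, which is $\tau_{|S|}$ by Lemma~\ref{lem:ties}(ii). This is impossible for $v\in I'$. By compactness and homogeneity, there is $\varphi>0$ with $\Phi(v,q)\ge\varphi|q|$ for all $v\in I'$ and all $q$.

Now let $v=V(\delta)\in I'$, and take $r\in\U_\delta$ with $\Hb(r)\ge v-\varphi/3$. At each $x$, choose the first rational $u\in[2/3,4/3]^K$ that raises $H_v(q)$ by at least $2\varphi|q|/3$. The weights $\tilde r_y=u_yr_y$ satisfy $\Hb(\tilde r)-v\E[\tilde r]\ge\varphi/3$ and $\E[\tilde r]\in[2/3,4/3]$. So the ratio $\hat r=\tilde r/\E[\tilde r]$ satisfies $\hat r\le2r$ and $\Hb(\hat r)\ge v+\varphi/4$. By Eq.~\eqref{eq:double}, $V(C_0)\ge V(\delta)+\varphi/4$, and Lemma~\ref{lem:slope} applies.

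For the converse, take a single input. Let $\eta$ be non-uniform on a set $S$ of $k$ labels, but so close to uniform that the uniform distribution on $S$ lies in the ball. Then $V(\delta)=\tau_k$. The scores of Lemma~\ref{lem:ties}(i), with $j$ minimizing $\eta_y$ on $S$, have $\eps(g)\le\zeta$ and $e(g)\ge\max_S\eta_y-\min_S\eta_y>0$. \qed

\section{Proof of Theorem \ref{thm:radius}}\label{app:radius}
Choose measurably a set $S(x)\supseteq{\rm supp}\,\eta(x)$ of $k$ labels. Flat reweightings have $q_y=w(x)/k$ on $S(x)$, where $\E[w]=1$ and $w=0$ wherever $\eta$ has fewer than $k$ nonzero entries. A bounded ratio of this form exists, so $\delta_c<\infty$. The divergence is $\E[w\log(w/(kG_k))]$ for KL and $\E[w^2/(kM_k)]-1$ for PE. These are minimized by $w\propto G_k$ and $w\propto M_k$, which gives Eq.~\eqref{eq:critical}.

By Lemmas~\ref{lem:ties}(ii) and~\ref{lem:minimax}, $V\le\tau_k$. We claim that
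\begin{equation}\label{eq:plateau}
V(\delta)=\tau_k\iff\delta\ge\delta_c.
\end{equation}
If $\delta>\delta_c$, the ball contains a flat distribution, so $V(\delta)=\tau_k$. The case $\delta=\delta_c$ follows because the concave function $V$ is continuous on $(0,\infty)$.

Conversely, let $r_n\in\U_\delta$ satisfy $\Hb(r_n)\to\tau_k$. Lower every $q_y$, $y\in S(x)$, to the smallest of these entries. By Lemma~\ref{lem:ties}(ii) and Jensen's inequality, the removed mass is $m_n\le k\psi^{-1}(\tau_k-\Hb(r_n))\to0$. Convexity gives $f(u)-f(v)\le b(\min\{1,v-u\})$ for $0\le u\le v$. So $D$ grows by at most $b(m_n)$. By Eq.~\eqref{eq:norm}, normalizing gives a flat distribution with divergence at most $\delta+b(m_n)+2m_nC_0$ for large $n$. Hence $\delta_c\le\delta$, and Eq.~\eqref{eq:plateau} holds.

\paragraph{Part (i).}
By Eq.~\eqref{eq:plateau}, $V(\delta)<\tau_k=V(\delta_c)$. If $f'(0)=-\infty$, Lemma~\ref{lem:slope} gives Eq.~\eqref{eq:sqrt}. If $k=2$, then $\Gamma>0$, and Eq.~\eqref{eq:sqrt} follows from Theorem~\ref{thm:upper} as in Appendix~\ref{app:levels}.

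Now let $\eps(g)=0$, and let $r^*$ attain $\Radv(g)$. Equation~\eqref{eq:slope} holds for some $\lambda>0$, since its derivation did not use $f'(0)=-\infty$. Take $r_n\in\U_\delta$ with $\Hb(r_n)\to V(\delta)$. Then $L((r_n+r^*)/2,g)\to\Radv(g)$, so Eq.~\eqref{eq:slope} forces $D((r_n+r^*)/2)\to\delta$. Hence
\[
\E\left[\frac{f(r_n)+f(r^*)}2-f\Big(\frac{r_n+r^*}2\Big)\right]\to0.
\]
By strict convexity, $r_n\to r^*$ almost surely along a subsequence, and then in $L^1$ by Scheff\'e's lemma. Since $H$ is continuous and $0\le H(q)\le\tau_K|q|$, we get $\Hb(r^*)=V(\delta)=L(r^*,g)$. By Eq.~\eqref{eq:calib}, $j=h(x)$ maximizes $q^*_y$ almost surely.

At almost every $x\in A$ with $q^*\ne0$, we thus have $q^*_j\ge q^*_i$, $q_j^*>0$ and $\eta_j<\eta_i$. So $r^*_j>r^*_i$. If these inputs had positive probability, the averaging step of Lemma~\ref{lem:repair} would strictly lower $D$ without lowering $L$. This contradicts Eq.~\eqref{eq:slope}.

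\paragraph{Part (ii).}
At each $x$, use the score of Lemma~\ref{lem:ties}(i) for $S(x)$, with $j$ minimizing $\eta_y(x)$ on $S(x)$. Then $\Radv(g)\le\tau_k+\zeta$, so $\eps(g)\le\zeta$ by Eq.~\eqref{eq:plateau}. On the other hand, $e(g)\ge\E[\max_S\eta_y-\min_S\eta_y]$. This does not depend on $\zeta$, and it is positive because $P$ is not flat.

\paragraph{Part (iii).}
Here $k=2$, and $\delta<\delta_c$ by Eq.~\eqref{eq:plateau}. We may assume $e(g)>0$. Let $r\cdot P$ be flat with $D(r)<\infty$. Since $K=2$, we have $e_r(g)=0$ and $L(r,g)\ge\tau$. The ratio $r'$ of Lemma~\ref{lem:repair} has $L(r',g)\ge\tau>\Radv(g)$, so it lies outside $\U_\delta$. Therefore $\delta<D(r')\le D(r)-c_1e(g)^2$. Taking the infimum over $r$ gives $c_1e(g)^2\le\delta_c-\delta$. \qed

\end{document}
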